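\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\TV}{d_{\rm TV}}

\begin{document}
\title[Equivalence of elliptical and Gaussian graphical models]{Sharp sparsity thresholds for the equivalence of centred elliptical and Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how sparse a graph must be for its elliptical graphical model to be as informative as its Gaussian one. The two are called equivalent if a randomized transformation turns $n$ elliptical observations in $\R^p$, with known centre, into $n$ Gaussian observations of the same shape, up to a common scale factor and a total variation error that vanishes as $n,p\to\infty$.
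If $n\ge C_0p$ for an absolute constant $C_0$, equivalence holds for a sequence of graphs if and only if the number of edges is $o(p^2)$, and the transformation need not know the graph. For arbitrary growth of $n$ and $p$, it holds for all known decomposable graphs with at most $m$ edges if and only if $m=o\{p\min(n,p)\}$. It also holds for all known planar graphs, however fast $p$ grows. No condition is placed on the radial distribution or on the eigenvalues of the shape matrix. Under equivalence, every scale-invariant Gaussian procedure has an elliptical counterpart with asymptotically the same distribution.
\end{abstract}

\maketitle

\section{Introduction and notation}

Elliptical graphical models were proposed by \citet{VF} as a way to analyse partial correlations in heavy-tailed data. They showed that, in fixed dimension $p$, the Gaussian estimators and tests remain usable when an affine equivariant scatter estimator is plugged in. For the estimator of \citet{Tyler} the only price is a factor $1+2/p$ in the asymptotic variances. They named as the main limitation of this approach that it breaks down when $p$ exceeds the sample size $n$, and that it gives no simple way to transfer Gaussian techniques such as regularization. The factor $1+2/p$ suggests that ellipticity may cost nothing in high dimension. We ask for which graphs this is so, simultaneously for all inference problems about the shape.

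Earlier work known to us treats one procedure at a time. \citet{VT} cover non-decomposable graphs in fixed dimension. \citet{Duembgen} and \citet{ZCS} compare Tyler's estimator with the Gaussian sample covariance matrix for growing $p<n$. For $p>n$, \citet{LHZ}, \citet{BK} and \citet{LF} obtain convergence rates or confidence intervals from ranks or spatial signs, under norm or eigenvalue bounds on the unknown matrices.

This article compares the models themselves, in the sense of \citet{LeCam}. We take the centre as known, disregard the overall scale, and let the shape matrix range over the whole model, so that it may be arbitrarily close to singular. When $n$ is at least a constant multiple of $p$, we characterize the sequences of graphs for which the models are equivalent: they are those with $o(p^2)$ edges. For decomposable graphs we remove the relation between $n$ and $p$ and find the exact worst-case threshold, $p\min(n,p)$ edges. Below the thresholds we give an explicit transformation that discards no observation. The lower bounds apply to every transformation. Longer proofs are in the appendix.

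We use the following notation. For matrices, $\langle A,B\rangle=\tr(A^TB)$, $|A|$ is the Frobenius norm, $\|A\|$ the operator norm and $[A]=A/|A|$. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and $\TV$ is the total variation distance between the laws of its arguments. The matrix $Z$ has independent standard normal entries and is $n\times p$ unless stated otherwise. Its rows are $Z_i^T$, and $U_i=[Z_i]$. A graph $G$ has vertices $1,\ldots,p$ and $e(G)$ edges. Limits are taken as $n\to\infty$ and $p=p_n\to\infty$. Graphs, parameters and the bound $m$ may depend on $n$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Equivalence of graphical models}

Let $\mathscr E_p(S)$ be the class of continuous elliptical distributions with centre $0$ and positive definite shape matrix $S$. These are the laws of $RS^{1/2}U_1$, where the radius $R>0$ has a density and is independent of $U_1$. Write $K=S^{-1}$, and let $\Theta(G)$ be the set of all $S$ for which $K$ vanishes at the non-edges of $G$. For a set $\Theta$ of shape matrices define
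\[
 \delta_n(\Theta)=\inf_{\mathcal T}\ \sup_{S\in\Theta}\ \sup_{F\in\mathscr E_p(S)}
 \TV\big([\mathcal T(X)],[ZS^{1/2}]\big).
\]
Here the rows $X_1^T,\ldots,X_n^T$ of $X$ are a sample from $F$, and $\mathcal T$ runs over all randomized maps into the non-zero $n\times p$ matrices. The brackets remove one common scale factor, which the elliptical model does not identify. Since normal distributions are elliptical, only this direction of comparison is in question. We call the models equivalent on $\Theta$ if $\delta_n(\Theta)\to0$, and abbreviate $\delta_n\{\Theta(G)\}$ to $\delta_n(G)$.

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ such that, if $n\ge C_0p$, then for every sequence of graphs
\[
 \delta_n(G)\to0\quad\Longleftrightarrow\quad e(G)=o(p^2).
\]
Moreover, if $n\ge C_0p$ and $m=o(p^2)$, then $\delta_n(\Theta_m)\to0$ for $\Theta_m=\bigcup_{e(G)\le m}\Theta(G)$.
\end{theorem}

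To go beyond this range of $p$, fix a numbering of the vertices. Let $\pa(j)$ consist of those $i<j$ that are joined to $j$ by an edge, or by a path whose interior vertices all exceed $j$. Let $d_j$ be the size of $\pa(j)$, and put
\[
 w_n(G)=\min\sum_{j=1}^p\min(d_j,n),
\]
the outer minimum being over all numberings. A decomposable graph has a perfect numbering \citep[Chapter~2]{Lauritzen}. For such a numbering $\pa(j)$ is the set of earlier neighbours of $j$, so $w_n(G)\le e(G)$.

\begin{theorem}\label{T2}
Let $n$ and $p$ tend to infinity in any manner.
\begin{enumerate}[(i)]
\item If $w_n(G)=o\{p\min(n,p)\}$, then $\delta_n(G)\to0$.
\item The maximum of $\delta_n(G)$ over all decomposable graphs with at most $m$ edges tends to zero if and only if $m=o\{p\min(n,p)\}$.
\end{enumerate}
\end{theorem}

Three comments are in order.
\begin{enumerate}[(a)]
\item The threshold $p^2$ has a heuristic explanation. The squared error of an estimate of $D$ parameters has relative fluctuations of order $D^{-1/2}$. An inflation by $1+2/p$ is hidden by them exactly when $D=o(p^2)$.
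\item Our transformations use only the directions $[X_i]$. They are therefore distribution-free within the elliptical model, and the radii may even be dependent.
\item If the centre is unknown, the positive results apply to the $\lfloor n/2\rfloor$ differences $X_{2i}-X_{2i-1}$, which are elliptical with centre $0$ and shape $S$.
\end{enumerate}

\section{Restoring the radii}

If $K$ were known, the vectors $\rho_iX_i/(X_i^TKX_i)^{1/2}$, with independent $\rho_i^2\sim\chi^2_p$, would be exactly Gaussian. We replace $K$ by an estimate, which need not be positive definite.

\begin{assumption}\label{A}
The symmetric matrix $\hat K$ is a possibly randomized function of $\lfloor n/3\rfloor$ directions. For every sequence $S\in\Theta$ there are random scalars $\eta>0$ such that $\Delta=\eta S^{1/2}\hat KS^{1/2}-I$ satisfies
\[
 |\Delta|^2=o_P\{p\min(1,p/n)\},\qquad \|\Delta\|^4=O_P(p+p^2n^{-1/2}).
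\]
\end{assumption}

With such an estimate each rescaled observation is nearly Gaussian, but the errors of $n$ observations accumulate. A random rotation of the sample prevents this.

\begin{proposition}\label{Haar}
Let the $n\times p$ matrix $Y$ have independent, identically distributed rows with covariance matrix $\Sigma$ and an even density $f$ with respect to $N_p(0,I)$. Let $O$ be an independent, uniformly distributed orthogonal $n\times n$ matrix. Then, for all $n$ and $p$,
\[
 \TV(OY,Z)\le 40\,\|f(Z_1)-1\|_2+11\,n^{1/2}|\Sigma-I|.
\]
\end{proposition}

The first term is the error of a single observation. Only the covariance error grows with $n$. Our transformation is the following.
\begin{enumerate}[(1)]
\item Split the directions into three blocks, with sizes $n_b$ differing by at most one.
\item For $b=1,2,3$ in turn, compute $\hat K$ from the current row directions of the next block in cyclic order. Replace each row $x$ of block $b$ by $\rho x/|x^T\hat Kx|^{1/2}$, with a fresh $\rho^2\sim\chi_p^2$. Multiply the block from the left by a uniform orthogonal matrix and divide it by its norm. Call the result $Y_b$.
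\item Compute $\hat K_1$ from $Y_1$ and $\hat K_2$ from $Y_2$, and put
\[
 \hat a_1^2=\left|\frac{\tr(Y_1\hat K_2Y_1^T)}{\tr(Y_3\hat K_2Y_3^T)}\right|,\qquad
 \hat a_2^2=\left|\frac{\tr(Y_2\hat K_1Y_2^T)}{\tr(Y_3\hat K_1Y_3^T)}\right|,\qquad \hat a_3=1.
\]
Stack the blocks $\rho_bY_b/\hat a_b$, with independent $\rho_b^2\sim\chi^2_{n_bp}$.
\end{enumerate}
If a denominator vanishes, the output is arbitrary.

\begin{proposition}\label{Transfer}
Under Assumption \ref{A}, this transformation shows that $\delta_n(\Theta)\to0$.
\end{proposition}

The ingredients have precedents. Radial weights are imputed in the $t$ models of \citet{FD}, \citet{Nussbaum} lets parts of a sample serve in turn as preliminary samples, and random rotations are used in the reductions of \citet{BB}. Proposition \ref{Haar} is similar in spirit to the bounds of \citet{HNW} for random permutations.

\section{Constrained estimation}

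We need estimators that satisfy Assumption \ref{A} however ill-conditioned $S$ is. The first is for an unknown graph with at most $m$ edges. It uses two subsamples of size $N=\lfloor n/6\rfloor$. Under shape $S$, the probability that $a^TX_1$ and $b^TX_1$ have opposite signs is
\[
 \pi_S(a,b)=\pi^{-1}\arccos\big\{a^TSb\,(a^TSa\;b^TSb)^{-1/2}\big\}.
\]
Let $\hat\pi(a,b)$ be the corresponding frequency in the first subsample. In the manner of \citet{Yatracos}, choose a positive definite $\hat V$ that minimizes $\sup_{a,b\neq0}|\hat\pi-\pi_V|$ to within $N^{-1/2}$. Change coordinates by $x\mapsto\hat V^{-1/2}x$. In the new coordinates compute $\hat S=N^{-1}\sum\rho_i^2[X_i][X_i]^T$ from the second subsample, with independent $\rho_i^2\sim\chi_p^2$. Minimize the score matching criterion \citep{FL}
\[
 \tfrac12\tr(K'\hat SK')-\tr K'
\]
over the symmetric $K'$ with $\|K'\|\le2$ for which $\hat V^{-1/2}K'\hat V^{-1/2}$ has at most $m$ non-zero entries above the diagonal. Transforming back gives $\hat K$.

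\begin{proposition}\label{Est1}
If $n\ge C_0p$ for a sufficiently large absolute constant $C_0$, and $m=o(p^2)$, this estimator satisfies Assumption \ref{A} on $\Theta_m$.
\end{proposition}

The second estimator is for a known graph, numbered so as to attain $w_n(G)$. It uses four subsamples of size $N=\lfloor n/12\rfloor$. Let $\alpha=\{1,\ldots,5\}$, and let $\hat V$ be Tyler's estimator, with centre $0$, for the coordinates in $\alpha$ of the first subsample. Divide every other observation $x$ by $(x_\alpha^T\hat V^{-1}x_\alpha)^{1/2}$. For $j\in J=\{j>5:d_j\le N/4\}$, regress coordinate $j$ on the coordinates $\pa(j)$ by least squares. Let $\hat\beta_j$ and $\hat\beta_j'$ be the coefficients from the second and third subsamples, and $s_j$ the residual sum of squares from the fourth. Define $\hat K$ by
\begin{equation}\label{Khat}
 x^T\hat Kx=\frac3N\,x_\alpha^T\hat V^{-1}x_\alpha+
 \sum_{j\in J}\frac{(x_j-\hat\beta_j^Tx_{\pa(j)})(x_j-\hat\beta_j'^{\,T}x_{\pa(j)})}{s_j}.
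\end{equation}

\begin{proposition}\label{Est2}
For the estimator (\ref{Khat}) and every sequence $S\in\Theta(G)$ there are $\eta>0$ with $|\Delta|^2=O_P[\{p+w_n(G)\}/n]$ and $\|\Delta\|^4=O_P(p+p^2n^{-1/2})$.
\end{proposition}

The product of two independently fitted residuals, a device related to the cross-fitting of \citet{NR}, matters here. With squared residuals, the errors of the $p-1$ regressions on the centre of a star would add up to an eigenvalue of $\Delta$ of order $p/n$. That is too large when $p\ge n^2$.

\section{Lower bounds}

There are two obstructions to equivalence. The first affects every dense graph.

\begin{proposition}\label{Dense}
If $p=O(n)$ and $e(G)\ge cp^2$, then $\liminf\delta_n(G)>0$.
\end{proposition}

The second arises for graphs of vanishing edge density. Let $G_k$ be the graph in which $1,\ldots,k$ are adjacent to all vertices and there are no further edges. It is decomposable, and $k(p-k)\le e(G_k)\le kp$.

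\begin{proposition}\label{Hub}
If $n=o(p)$ and $cn\le k\le n/2$, then $\liminf\delta_n(G_k)>0$.
\end{proposition}

The theorems follow from these propositions. Propositions \ref{Transfer} and \ref{Est1} give the sufficiency in Theorem \ref{T1}, and Proposition \ref{Dense}, applied along a subsequence, gives the necessity. Propositions \ref{Transfer} and \ref{Est2} give Theorem \ref{T2} (i) and hence the sufficiency in (ii). Suppose finally that $m\ge cp\min(n,p)$ along a subsequence, with $c\le1/2$. Take $G_k$ with $k=\lfloor c\min(n,p)\rfloor$. Along a further subsequence either $p=O(n)$ or $n=o(p)$, so Proposition \ref{Dense} or Proposition \ref{Hub} applies.

\section{Testing}

Let $Y$ be the transformed sample. Under equivalence, any statistic that is unchanged by a common rescaling of the data has at $Y$ its Gaussian distribution, up to an error that is $o(1)$ uniformly in the statistic, the shape and the radial law. The statistic may be a test decision, a selected graph, or the whole path of a penalized estimator computed from the sample correlation matrix.

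For nested decomposable models the Gaussian deviance has a known, parameter-free null distribution \citep[Section~5.3.3]{Lauritzen}. Hence we have the following.

\begin{corollary}
Let $G\subsetneq G'$ be decomposable, let the cliques of $G'$ have at most $n$ vertices, and let $e(G')=o\{p\min(n,p)\}$. Construct $Y$ for $G'$ and refer the deviance computed from $Y^TY/n$ to its exact Gaussian null distribution. The rejection probability differs from that of the Gaussian test at Gaussian data by $o(1)$, uniformly over $S\in\Theta(G')$ and $F\in\mathscr E_p(S)$.
\end{corollary}

Thus both level and power carry over, whether or not a chi square approximation is valid.

\section{Examples}

Theorem \ref{T2} covers every forest, and every band graph of bandwidth $o\{\min(n,p)\}$. Equivalence passes to subgraphs, so the true graph may be any unknown subgraph of a known graph of this kind.

Many non-decomposable graphs are covered as well. Suppose that deleting at most $\varepsilon p$ vertices leaves components with at most $s$ vertices each, and number the deleted vertices first. For any other $j$, the set $\pa(j)$ lies within the component of $j$ and its neighbours. Therefore
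\[
 w_n(G)\le\varepsilon p\min(n,p)+s\{p+e(G)\}.
\]
For planar graphs $e(G)\le3p$, and $s$ may be chosen to depend on $\varepsilon$ alone \citep{LT}. Rectangular lattices of fixed dimension also have $O(p)$ edges and admit such an $s$, by deleting equally spaced hyperplanes.

\begin{corollary}
For planar graphs, and for rectangular lattices of fixed dimension, $\delta_n(G)\to0$ whenever $n,p\to\infty$.
\end{corollary}

\section{Conclusion}

On the graphs identified here, giving up normality for ellipticity costs asymptotically no information about the shape, even at nearly singular shape matrices. On dense graphs with $p=O(n)$ it does, although the efficiency factor $1+2/p$ tends to one.

Some cases remain open. For $n<C_0p$ our positive results need a known graph with small $w_n(G)$, and we do not know whether the edge count alone suffices for non-decomposable graphs. For $n=o(p)$ the threshold is sharp in the worst case, and we have not classified individual graphs. An unknown centre is handled only by halving the sample. Finally, the results are asymptotic and concern heavy tails. They make no claim about contaminated data.

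\appendix
\section{Proofs}

We use without further reference Gaussian concentration, moment and Bernstein bounds for Gaussian quadratic forms, bounds on the extreme singular values of Gaussian matrices and the Vapnik--Chervonenkis inequality; see \citet{Vershynin}.

Let $\Pi$ average a function of $Z$ over the maps $Z\mapsto OZ$. It is the orthogonal projection in $L^2$ onto the invariant functions, and it preserves the degree in the Hermite expansion.

\begin{lemma}\label{Proj}
Let $h$ depend on $r\ge1$ rows of $Z$ and have only Hermite terms of degree at least $2k\ge2$. Then $\|\Pi h\|_2\le\{(r+3k)/n\}^{k/2}\|h\|_2$.
\end{lemma}

\begin{proof}
Let the rows be the first $r$, and let $P$ be the conditional expectation given them. Since $\|\Pi h\|_2^2\le\|h\|_2\|P\Pi h\|_2$, it suffices to show that $\|P\psi\|_2^2\le\{(r+3k)/n\}^k\|\psi\|_2^2$ for invariant $\psi$ of pure degree $2l\ge2k$. Odd degrees contain no invariant functions.

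Identify $\psi$ with the homogeneous polynomial $t\mapsto E\psi(Z+t)$. This identification commutes with rotations. Monomials $t^\nu$ are orthogonal with squared norm $\nu!$, multiplication by $t_{ia}$ is adjoint to $\partial_{ia}$, and $P$ sets the rows after the $r$th to zero.

Consider an invariant polynomial $\psi$ of degree $2l$ in $j\ge2$ rows. It is even in row $j$, so $\psi=\psi_0+\psi_2+\cdots$ according to the degree in that row. Invariance gives $\sum_a(t_{ja}\partial_{ia}-t_{ia}\partial_{ja})\psi=0$ for $i<j$. The part of degree one in row $j$ is
\[
 \sum_at_{ja}\partial_{ia}\psi_0=\sum_at_{ia}\phi_a,\qquad\phi_a=\partial_{ja}\psi_2.
\]
Take squared norms and sum over $i<j$. The left side gives $2l\|\psi_0\|_2^2$. The right side gives
\[
 \sum_{i<j}\Big(\sum_a\|\phi_a\|_2^2+\sum_{a,b}\langle\partial_{ib}\phi_a,\partial_{ia}\phi_b\rangle\Big)
 \le(j-1+2l-2)\sum_a\|\phi_a\|_2^2\le2(j+2l)\|\psi_2\|_2^2,
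\]
by the Cauchy--Schwarz inequality and because $\phi_a$ has degree $2l-2$ in the first $j-1$ rows. Hence
\[
 \|\psi_0\|_2^2\le\frac{j+2l}{j+3l}\|\psi\|_2^2\le\frac{j+2k}{j+3k}\|\psi\|_2^2.
\]
The polynomial $\psi_0$ is invariant in $j-1$ rows, so we may iterate. Finally,
\[
 \prod_{j=r+1}^n\frac{j+2k}{j+3k}=\prod_{i=1}^k\frac{r+2k+i}{n+2k+i}\le\Big(\frac{r+3k}n\Big)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{Haar}]
We may assume $f\in L^2$. As $f$ is even, $f=1+g+h$, where $g$ has Hermite degree two and $h$ has only terms of degree at least four. Here $\|g\|_2=2^{-1/2}|\Sigma-I|$ and $\|h\|_2\le\|f-1\|_2$. The density of $OY$ with respect to the law of $Z$ is $\Pi\prod_if(Z_i)$. Expand the product. To a term with $a$ factors $g$ and $b$ factors $h$, Lemma \ref{Proj} applies with $r=a+b$ and $k=a+2b\le2r$. Using $\binom nr\le(en/r)^r$ we get
\[
 \Big\|\Pi\prod_if(Z_i)-1\Big\|_2
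 \le\sum_{r=1}^n\binom nr\Big\{\Big(\frac{7r}n\Big)^{1/2}\|g\|_2+\frac{7r}n\|h\|_2\Big\}^r\le\sum_{r\ge1}\gamma^r,
\]
where $\gamma=e(7n)^{1/2}\|g\|_2+7e\|h\|_2$. So $\TV(OY,Z)\le2\gamma$ if $\gamma\le1/2$, and this is trivial otherwise.
\end{proof}

\begin{lemma}\label{Block}
Let $\Delta$ be fixed and symmetric, with $\tr\Delta=0$ and $\ell=|\Delta|^2/p\le1/32$. If $Y$ has rows $Z_i^T/|1+U_i^T\Delta U_i|^{1/2}$, then
\[
 \TV(OY,Z)\le C\{\ell(1+n/p)\}^{1/2}+Cn\ell^4p^{-4}(1+\|\Delta\|)^8.
\]
\end{lemma}

\begin{proof}
Put $\xi=U_1^T\Delta U_1$, so that $p\xi=E(Z_1^T\Delta Z_1\mid U_1)$. Jensen's inequality gives $\|\xi\|_8\le C(\ell/p)^{1/2}$, and $Ee^{\lambda p\xi}\le e^{2\lambda^2\ell p}$ for $|\lambda|\,\|\Delta\|\le1/4$. Taking $\lambda=\pm4t$ shows that
\[
 \Pr(|\xi|>t)\le2e^{-3pt^2},\qquad 0\le t\le t_0=\{16(1+\|\Delta\|)\}^{-1}.
\]
Let $\zeta=\xi1\{|\xi|\le t_0\}$ and $\tau=\Pr(|\xi|>t_0)$. Markov's inequality gives $\tau\le C\ell^4p^{-4}(1+\|\Delta\|)^8$. At a cost $n\tau$ we replace $\xi$ by $\zeta$ in every row.

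Given its direction, a row now has squared length $\chi_p^2/(1+\zeta)$. Its density $f$ is even, and
\[
 \|f\|_2^2=E\Big(1+\frac{\zeta^2}{1+2\zeta}\Big)^{p/2}\le Ee^{p\zeta^2}
 \le1+p\|\zeta\|_4^2\,(Ee^{2p\zeta^2})^{1/2}\le1+C\ell.
\]
Its covariance matrix is $\Sigma=E\{Z_1Z_1^T/(1+\zeta)\}$. For traceless symmetric $B$ with $|B|=1$,
\[
 |\langle B,\Sigma-I\rangle|\le C\|Z_1^TBZ_1\|_2\|\zeta\|_2\le C(\ell/p)^{1/2}.
\]
Since $E\xi=0$, we also have $|p^{-1}\tr\Sigma-1|\le|E\zeta|+CE\zeta^2\le C(\ell\tau/p)^{1/2}+C\ell/p$. Thus $n^{1/2}|\Sigma-I|\le C(n\ell/p)^{1/2}+C(\ell+n\tau)$. Apply Proposition \ref{Haar}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Transfer}]
It suffices to consider an arbitrary sequence $S\in\Theta$. Since $\tr\Delta/p=o_P(1)$, the bounds of Assumption \ref{A} remain true for $\eta=p/\tr(\hat KS)$, which makes $\Delta$ traceless. The bound in Lemma \ref{Block} is then $o_P(1)$, its last term being $O_P\{\ell^4(1+n/p^2)\}$.

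Suppose that, before a pass through step (2), the blocks are independent and each has independent row directions distributed as $[S^{1/2}U_1]$. Condition on the other two blocks and on $\hat K$. The rescaled rows of block $b$ are distributed as $\eta^{1/2}S^{1/2}Z_i/|1+U_i^T\Delta U_i|^{1/2}$. By Lemma \ref{Block} we may, at a cost $o(1)$, replace $Y_b$ by a normalized Gaussian sample independent of the other blocks. The supposition then holds for the next pass. After three passes we may take $Y_1,Y_2,Y_3$ to be independent normalized Gaussian samples with shape $S$.

Let $a_b^2=\tr(Y_bKY_b^T)$. The blocks $\rho_bY_b/a_b$ form an exactly Gaussian sample. If $\hat K$ is computed from a block other than $b$, then, with $Z$ of size $n_b\times p$,
\[
 \eta\,a_b^{-2}\tr(Y_b\hat KY_b^T)=1+\frac{\tr(Z\Delta Z^T)}{|Z|^2}
 =1+O_P\Big(\frac{|\Delta|}{pn^{1/2}}\Big)=1+o_P\{(np)^{-1/2}\}.
\]
So $\hat a_b=(a_b/a_3)[1+o_P\{(np)^{-1/2}\}]$. Multiplying a $\chi^2_\nu$ variable by a constant $1+o(\nu^{-1/2})$ changes its law by $o(1)$ in total variation. Conditioning on everything except the $\rho_b$, we may therefore replace $\hat a_b$ by $a_b/a_3$. The common factor $a_3$ is immaterial.
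\end{proof}

\begin{proof}[Proof of Proposition \ref{Est1}]
The sets $\{x:(a^Tx)(b^Tx)<0\}$ have Vapnik--Chervonenkis dimension $O(p)$. Hence $\sup|\pi_{\hat V}-\pi_S|\le C(p/N)^{1/2}$ with probability tending to one. Condition on the first subsample, assume this event, and pass to the new coordinates, with $\tr S=p$. Taking for $a$ and $b$ the sum and the difference of extreme unit eigenvectors of $S$ gives
\[
 (\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})\le C(p/N)^{1/2}.
\]
So $\|S-I\|\le C(p/N)^{1/2}\le1/4$ for large $C_0$, and $K$ is feasible.

Let $Z$ be $N\times p$ and $q_i=U_i^TSU_i$. Then $\hat S=S^{1/2}(I+D+D')S^{1/2}$, where
\[
 D=Z^TZ/N-I,\qquad D'=N^{-1}\sum(q_i^{-1}-1)Z_iZ_i^T.
\]
We have $E(q_1^{-1}-1)^2\le C|S-I|^2/p^2\le C/N$, and $E(Z_1^TBZ_1)^2\le p+2$ for symmetric $B$ with $|B|=1$. Bounding mean and variance separately gives $E|D'|^2\le C(p/N+p^2/N^2)=o(p^2/N)$. Also $\lambda_{\min}(\hat S)\ge c$ with probability tending to one, since $q_i\le2$. Comparing the criterion at $K$ and at the minimizer $K+H$ yields
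\begin{equation}\label{basic}
 c|H|^2\le|\langle B,D+D'\rangle|,
\end{equation}
where $B$ is the symmetric part of $S^{-1/2}HS^{1/2}$ and $|B|\le2|H|$.

The matrix $B$ lies in one of $\exp\{o(p^2)\}$ fixed subspaces, each of dimension at most $p+2m$. Their unit spheres have $1/2$-nets with at most $\exp(\varepsilon^2p^2)$ points in all, where $\varepsilon\to0$ and $\varepsilon p\to\infty$. Split a net point spectrally as $B_1+B_2$, where $B_1$ carries the eigenvalues of modulus above $(\varepsilon p^{1/2})^{-1}$. The nuclear norm of $B_1$ is at most $\varepsilon p^{1/2}$, so
\[
 |\langle B_1,D\rangle|\le\varepsilon p^{1/2}\|D\|=O_P(\varepsilon pN^{-1/2}).
\]
By Bernstein's inequality and a union bound, with probability tending to one every net point satisfies
\[
 |\langle B_2,D\rangle|\le C(\varepsilon pN^{-1/2}+\varepsilon p^{3/2}/N)\le C\varepsilon pN^{-1/2}.
\]
Now (\ref{basic}) gives $|H|^2=o_P(p^2/N)$. As $\|H\|\le4$, the matrix $\Delta=S^{1/2}HS^{1/2}$ satisfies both bounds. Its eigenvalues do not depend on the coordinates.
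\end{proof}

\begin{proof}[Proof of Proposition \ref{Est2}]
Only directions are used, so we may take the data to be Gaussian. The set $\pa(j)$ separates $j$ from the other earlier vertices. By the Markov property, $x_j=\beta_j^Tx_{\pa(j)}+\sigma_jz_j$ with $z$ standard normal. Thus $x=Lz$ with $L$ lower triangular, and we may use $\Delta=\eta L^T\hat KL-I$, which has the same eigenvalues.

Write $x_\alpha^T\hat V^{-1}x_\alpha=\theta^{-2}z_\alpha^TBz_\alpha$ with $\det B=1$. By equivariance and root-$N$ consistency in dimension five \citep{Tyler}, the law of $B$ is free of $S$ and $B=I+O_P(N^{-1/2})$. The rescaled observations are $\theta a_iLZ_i$, where $a_i=(Z_{i,\alpha}^TBZ_{i,\alpha})^{-1/2}$. We have $E(\chi_5^2)^{-1}=E(\chi_5^2)^{-2}=1/3$ and $\Pr(\chi_5^2\le5)>1/2$. So, with probability tending to one, $B$ has its eigenvalues in $[1/2,2]$, and in each of the last three subsamples
\begin{equation}\label{event}
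 \sum a_i^4\le2N,\qquad a_i^2\ge1/10\ \text{ for at least half of the indices } i.
\end{equation}
Let $\mathscr F_j$ be generated by the first subsample and the first $j$ coordinates of all $Z_i$. The event just described is in $\mathscr F_5$, and all moments below are taken on it.

Take $\eta=\theta^2\sum a_i^2$, summed over the fourth subsample. Put $c_j=\eta\sigma_j^2/s_j$ for $j\in J$ and $c_j=0$ for the other $j>5$. The two residuals in (\ref{Khat}) are $\sigma_j(e_j+f_j)^Tz$ and $\sigma_j(e_j+f_j')^Tz$. Here $e_j$ is the $j$th unit vector, and $f_j,f_j'$ lie in the span $V_j$ of the rows of $L$ indexed by $\pa(j)$. Therefore $\Delta$ is the sum of a $5\times5$ block of order $O_P(N^{-1/2})$, the diagonal matrix with entries $c_j-1$ $(j>5)$, and the symmetric part of $M_p$, where
\[
 M_j=\sum_{i\in J,\,i\le j}D_i,\qquad D_j=c_j(e_jf_j'^{\,T}+f_je_j^T+f_jf_j'^{\,T}).
\]

\emph{A single regression.} Fix $j\in J$ and put $\varepsilon_j=(1+d_j)/N$. In any one subsample let $y_i\in\R^{d_j}$ be the orthonormal coordinates of the projection of $Z_i$ on $V_j$. Put $Q=\sum a_i^2y_iy_i^T$ and $Q'=\sum a_i^4y_iy_i^T$; terms involving them are absent if $d_j=0$.

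A standard Wishart matrix of order $d$ with $k\ge d$ degrees of freedom satisfies
\[
 \Pr(\lambda_{\min}\le t)\le\{e^2kt/(k-d+1)^2\}^{(k-d+1)/2},
\]
see \citet[Proposition~A.3]{HMT}. Take a union bound over all subsets of $\lceil N/2\rceil$ observations and use (\ref{event}). This gives $\Pr\{\lambda_{\min}(Q)\le tN\}\le(Ct)^{N/8}$. Hence every fixed moment of $N\|Q^{-1}\|$ is bounded for large $N$. Next, $|y_i|^2$ is at most $4a_i^{-2}$ plus a variable that is independent of $\mathscr F_5$ and has $L^r$ norm at most $C_rd_j$. Thus $\|\tr Q'\|_r\le C_rN(1+d_j)$.

Given $\mathscr F_{j-1}$, the variables $f_j$, $f_j'$ and $c_j$ are independent, and $f_j$ is centred normal with covariance $\Gamma_j=Q^{-1}Q'Q^{-1}$ on $V_j$. Since $\|\Gamma_j\|\le\|Q^{-1}\|\max a_i^2$,
\begin{equation}\label{mom}
 \|\tr\Gamma_j\|_r\le C_r\varepsilon_j,\qquad\big\|\,\|\Gamma_j\|\,\big\|_r\le C_rN^{-1/2}.
\end{equation}
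The same holds for the covariance $\Gamma_j'$ of $f_j'$.

Given $\mathscr F_{j-1}$, the variable $s_j/(\theta\sigma_j)^2$ is a Gaussian quadratic form whose matrix lies between $0$ and $\operatorname{diag}(a_i^2)$. Its mean is $\sum a_i^2-\tr(Q^{-1}Q')$, and its centred $L^r$ norm is at most $C_rN^{1/2}$. Keeping only the observations with $a_i^2\ge1/10$ shows that it is at least one tenth of a chi square variable with at least $N/4$ degrees of freedom. Since $N/20\le\sum a_i^2\le2N$, it follows that $\|c_j-1\|_r\le C_r\varepsilon_j^{1/2}$. Consequently $E|D_j|^r\le C_r\varepsilon_j^{r/2}$.

\emph{Summation.} The $D_j$ are martingale differences, so $E|M_p|^2\le C\sum_J\varepsilon_j$. At most $Cw_n(G)/n$ indices $j>5$ are outside $J$. This proves the bound on $|\Delta|^2$.

For the operator norm let $\varphi(M)=|MM^T|^2\ge\|M\|^4$. Expanding gives
\[
 \varphi(M+D)\le\varphi(M)+4\langle MM^TM,D\rangle+2|M^TD|^2+8|MD^T|^2+2|D|^4.
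\]
Take $M=M_{j-1}$ and $D=D_j$. The linear term has mean zero. Since $Me_j=M^Te_j=0$, we have $M^TD_j=c_jM^Tf_j(e_j+f_j')^T$, and so
\[
 E(|M^TD_j|^2\mid\mathscr F_{j-1})\le E(c_j^2\mid\mathscr F_{j-1})\,\|\Gamma_j\|\,|M|^2(1+\tr\Gamma_j').
\]
Burkholder's inequality gives $(E|M|^4)^{1/2}\le C\sum_J(E|D_i|^4)^{1/2}\le Cp$. By (\ref{mom}) and H\"older's inequality, $E|M^TD_j|^2\le CpN^{-1/2}$, and likewise for $MD_j^T$. Hence $E\varphi(M_p)\le C(p+p^2N^{-1/2})$. Together with $E\sum(c_j-1)^4\le Cp$ this completes the proof.
\end{proof}

The lower bounds use two lemmas.

\begin{lemma}\label{Dir}
Suppose $\delta_n(\Theta)\to0$, and give $S$ any sequence of prior distributions on $\Theta$. Let $X=ZS^{1/2}$. There are randomized functions $Y$ of the row directions of $X$ with $\TV\{(S,[Y]),(S,[X])\}\to0$.
\end{lemma}

\begin{proof}
Consider the radial law with $\log R\sim N(0,L^2)$. Given the directions, the logarithms of the lengths of the observations are independent normal with variance $L^2$ and means bounded in terms of $S$. For each $n$ and $S$, replacing these means by zero changes the law by an amount that vanishes as $L\to\infty$. By dominated convergence this is also true on average over the prior. Attach such artificial lengths to the directions, with $L$ large, and apply a nearly optimal $\mathcal T$.
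\end{proof}

\begin{lemma}\label{Mono}
Suppose that $V_n-v_n$ is tight for some constants $v_n$, that $\TV(V_n',V_n)\to0$, and that $V_n'\ge V_n-o_P(1)$. Then $V_n'-V_n=o_P(1)$.
\end{lemma}

\begin{proof}
The bounded variable $\arctan(V_n'-v_n)-\arctan(V_n-v_n)$ has mean $o(1)$ and negative part $o_P(1)$. It is therefore $o_P(1)$, and tightness gives the claim.
\end{proof}

In both proofs below we assume $\delta_n\to0$ along a subsequence and derive a contradiction. We let $Z'$ have the same row directions as $Z$ and fresh independent $\chi_p$ row lengths, and form $X'$ from $Z'$ as $X$ is formed from $Z$. Then $(S,X',Y)$ has the same law as $(S,X,Y)$.

We also need the following fact. For fixed vectors $b_i$, the norm of $\sum_i(|Z_i|^2-|Z_i'|^2)b_i$ has second moment $4p\sum|b_i|^2$, and its fourth moment is at most a constant times the square of this. By the Paley--Zygmund inequality,
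\begin{equation}\label{PZ}
 \Pr\Big\{\Big|\sum_i(|Z_i|^2-|Z_i'|^2)b_i\Big|^2\ge2p\sum_i|b_i|^2\Big\}\ge c.
\end{equation}

\begin{proof}[Proof of Proposition \ref{Dense}]
For $\theta\in\R^{e(G)}$ let $A_\theta$ be the symmetric matrix with entries $\theta$ on the edges and zeros elsewhere. Put $K=I+A_\theta$. Give $\theta$ independent $N(0,\sigma^2)$ entries, conditioned on $\|A_\theta\|<1/2$. Here $n\sigma^2$ is a constant, small enough that $\Pr(\|A_\theta\|\le1/4)\to1$ before conditioning. Let $T(X)$ be the vector of edge entries of $X^TX$. The posterior density is proportional to $\exp\{-V(\theta)-\theta^TT(X)\}$, where
\[
 V(\theta)=|\theta|^2/(2\sigma^2)-(n/2)\log\det K,\qquad\|\nabla^2V\|\le Cn.
\]

The vector $\xi(\theta,X)=\nabla V(\theta)+T(X)$ equals $\theta/\sigma^2$ plus the edge entries of $S^{1/2}(Z^TZ-nI)S^{1/2}$. Thus $|\xi|=O_P(pn^{1/2})$. As a function of $(\theta/\sigma,Z)$ it is Lipschitz with constant $Cn^{1/2}$ on the set where $\|A_\theta\|<1/2$ and $\|Z\|\le Cn^{1/2}$. Gaussian concentration, applied to a Lipschitz extension, shows that $|\xi|$ is within $O_P(n^{1/2})$ of a constant. So $|\xi|^2/(np)$ is tight after centring.

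Take $Y$ from Lemma \ref{Dir} and rescale it to $\tilde Y$, so that $\tr(\tilde YK\tilde Y^T)$ is an independent $\chi^2_{np}$ variable. Then $\TV\{(\theta,\tilde Y),(\theta,X)\}\to0$. Moreover $\xi(\theta,\tilde Y)=\xi(\theta,X)+v$, where $v=T(\tilde Y)-T(X)$ lies in the span of $T(X)$ and $T(Y)$.

Let $a$ be a unit vector determined by $(X,Y)$. Let $\psi(\theta)\in[0,1]$ have Lipschitz constant $C$, equal one for $\|A_\theta\|\le1/4$ and vanish for $\|A_\theta\|\ge1/3$. Since $\theta$ and $Y$ are independent given $X$, integration by parts in the posterior gives
\[
 E\{\psi^2(a^T\xi)^2\}=E\{\partial_a(\psi^2a^T\xi)\}\le Cn+C\big[E\{\psi^2(a^T\xi)^2\}\big]^{1/2}.
\]
Hence $a^T\xi=O_P(n^{1/2})$. Applying this to an orthonormal basis of the span gives $v^T\xi=O_P(n^{1/2}|v|)$, and so
\[
 |\xi(\theta,\tilde Y)|^2\ge|\xi(\theta,X)|^2+|v|^2/2-O_P(n).
\]
By Lemma \ref{Mono}, $|T(\tilde Y)-T(X)|^2=o_P(np)$. The same holds for $X'$, so $|T(X)-T(X')|^2=o_P(np)$.

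On the other hand, $T(X)-T(X')=\sum_i(|Z_i|^2-|Z_i'|^2)b_i$, where $b_i$ holds the edge entries of $S^{1/2}U_iU_i^TS^{1/2}$. Given $\theta$, the $b_i$ are independent and bounded, with $E|b_i|^2\ge c\,e(G)/p^2\ge c$. Thus $\sum|b_i|^2\ge cn$ with probability tending to one, which contradicts (\ref{PZ}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{Hub}]
Let $q=p-k$. In this proof a data matrix is split as $Y=(Y_{(1)},Y_{(2)})$ into its first $k$ and last $q$ columns. For any $B\in\R^{k\times q}$, the matrix $X=(Z_{(1)},Z_{(1)}B+Z_{(2)})$ is a Gaussian sample with shape in $\Theta(G_k)$. Let $\hat B(Y)$ be the least squares coefficient of $Y_{(2)}$ on $Y_{(1)}$, and put
\[
 s^2(Y)=\frac{|Y_{(1)}|^2+|Y_{(2)}-Y_{(1)}\hat B(Y)|^2}{np-kq},\qquad W(Y)=\frac{Y_{(1)}^TY_{(1)}}{s^2(Y)}.
\]
Both $\hat B$ and $W$ depend on $[Y]$ only. By normal regression theory,
\[
 \Xi=W(X)^{1/2}\{\hat B(X)-B\}=N/s,
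\]
where $N$ is a standard normal $k\times q$ matrix, $s=s(X)$ and $(np-kq)s^2\sim\chi^2_{np-kq}$. In particular $s=1+O_P\{(np)^{-1/2}\}$. The variables $N$, $s$ and the pair $(X_{(1)},X_{(2)}-X_{(1)}\hat B)/s$ are independent. This pair and $\hat B(X)$ determine $[X]$.

Give $B$ independent $N(0,L^2)$ entries. As $L\to\infty$ for fixed $n$, the joint law of $Z$ and $\hat B(X)=B+\hat B(Z)$ approaches a product law in total variation. Choose $L$ large and take $Y$ from Lemma \ref{Dir}. At a cost $o(1)$ we may treat $\Xi$ as independent of $([X],Y)$. Define the positive definite matrix $A$ and the matrix $M$ by
\[
 A^2=W(Y)^{1/2}W(X)^{-1}W(Y)^{1/2},\qquad M=W(Y)^{1/2}\{\hat B(Y)-\hat B(X)\}.
\]
Absorb into $\Xi$ the orthogonal factor in the polar decomposition of $W(Y)^{1/2}W(X)^{-1/2}$. Then
\[
 \Xi^*=W(Y)^{1/2}\{\hat B(Y)-B\}=A\Xi+M,
\]
with $\Xi$ independent of $(A,M)$. By assumption, $\TV(\Xi^*,\Xi)\to0$ and $\TV\{W(Y),W(X)\}\to0$.

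\emph{Step 1: $A$ is close to $I$ and $M$ is small.} By Bartlett's decomposition, $\log\det W(X)$ is tight after centring, so $\log\det A^2=O_P(1)$. Put
\[
 t=\tr(A^2-I)+|M|^2/q,\qquad u=t-\log\det A^2.
\]
Since $x-1-\log x\ge c\min\{(x-1)^2,|x-1|\}$, we have $u\ge|M|^2/q$ and $|A^2-I|\le C(u^{1/2}+u)$. Computing conditional means and variances of the terms in $N$ gives
\[
 (|\Xi^*|^2-|\Xi|^2)/q=t+O_P\{(1+u)q^{-1/2}\}.
\]
The left side is $O_P\{(k/q)^{1/2}\}=o_P(1)$. As $t=u+O_P(1)$, we obtain first $u=O_P(1)$ and then $t=o_P(1)$. Thus $\log\det A^2\le o_P(1)$. Lemma \ref{Mono}, applied to $-\log\det W$, gives $\log\det A^2=o_P(1)$, so $u=o_P(1)$. With $D=A-I$ we conclude that
\begin{equation}\label{step1}
 |D|=o_P(1),\qquad\tr D=o_P(1),\qquad|M|^2=o_P(q).
\end{equation}

\emph{Step 2: a sharper bound.} Let $H=\Xi\Xi^T/q-I$, and define $H^*$ from $\Xi^*$ in the same way. Both $\|H\|$ and $\tr H$ are $O_P\{(k/q)^{1/2}\}$. The Gaussian Poincar\'e inequality bounds the variance of $|NN^T/q-I|^2$ by $Ck^2/q^2$, and the factor $s$ changes this statistic by $O_P(k/q)$. So $(q/k)|H|^2$ is tight after centring. Write $H^*=H+\Omega+R$, where
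\[
 \Omega=A^2+MM^T/q-I,\qquad R=DH+HD+DHD+(A\Xi M^T+M\Xi^TA)/q.
\]
By (\ref{step1}), $|R|^2=o_P(k/q)$.

If the symmetric matrix $V$ is orthogonally invariant in law and independent of the symmetric matrix $Q$, then
\[
 \langle Q,V\rangle=k^{-1}\tr Q\,\tr V+O_P(|Q||V|/k),
\]
because the traceless part of $V$ is isotropic. This gives $\langle\Omega,H\rangle=O_P(|\Omega|q^{-1/2})$ and $\langle D,H^2\rangle=o_P(k/q)$. Also $|\langle H,DHD\rangle|\le\|H\|^2|D|^2=o_P(k/q)$. Given $H$, the law of $\Xi$ is invariant under rotations from the right, so
\[
 \langle H,A\Xi M^T\rangle=\langle AHM,\Xi\rangle=O_P(|AHM|)=o_P(k^{1/2}).
\]
Hence $\langle H,R\rangle=o_P(k/q)$, and altogether $|H^*|^2\ge|H|^2+|\Omega|^2/4-o_P(k/q)$. Lemma \ref{Mono} yields
\begin{equation}\label{step2}
 |\Omega|^2=o_P(k/q).
\end{equation}

\emph{Step 3: comparison with $X'$.} Let $A'$ and $M'$ be formed from $(X',Y)$. They also satisfy (\ref{step1}) and (\ref{step2}). Let $V$ now be the matrix with rows $p^{1/2}U_i^T$, let $v_i^T$ be the rows of $V_{(1)}$, and let $r_i^T$ be the rows of $V_{(2)}-V_{(1)}\hat B(V)$. Then
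\[
 \hat B(X)-B-\hat B(V)=(Z_{(1)}^TZ_{(1)})^{-1}\sum_i(|Z_i|^2/p-1)v_ir_i^T.
\]
With probability tending to one, $k/2\le|v_i|^2\le2k$ for all $i$, and the eigenvalues of $W(X)$, $W(X')$ and $W(Y)$ lie between $cn$ and $Cn$. Since $\sum|r_i|^2\le np$, the sum in the display has conditional second moment at most $4nk$ given $V$. The same is true for $X'$, so $|M-M'|^2=O_P(k)$.

By (\ref{step1}), $|MM^T-M'M'^T|^2/q^2=o_P(k/q)$. By (\ref{step2}), then, $|A^2-A'^2|^2=o_P(k/q)$, and hence $|W(X)-W(X')|^2=o_P(n^2k/p)$. Removing the factors $s(X)$ and $s(X')$ contributes an error of squared norm $O_P(nk/p)$. Therefore
\[
 \Big|\sum_i(|Z_i|^2-|Z_i'|^2)\,v_iv_i^T/p\Big|^2=o_P(n^2k/p).
\]
By (\ref{PZ}) the left side is at least $nk^2/(2p)$ with probability bounded away from zero. This contradicts $k\ge cn$.
\end{proof}

\end{document}
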